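# Strict Likelihood Traps on Correctly Specified Boltzmann Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the likelihood of a binary latent tree model can have strict nonglobal local maxima when the tree is known, the data come from the model, and the sample is infinite. All weights and biases are free, and every hidden vertex has degree three. The generating parameter and the traps are finite, with all weights positive. Every trivalent tree containing $k$ disjoint copies of one fixed tree has at least $2^k$ local maxima for an open set of generating parameters. These maxima lie behind positive barriers and survive perturbation of the data. Thus the theorem that Gaussian latent trees have a unique nondegenerate stationary point fails for binary variables. We also obtain traps for every larger number of states, and trees on which randomly initialized EM fails except with exponentially small probability. The fixed tree is large, and the construction does not decide the zero-bias case.

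## 1 The model and the main construction

A tree is *trivalent* if all its degrees are one or three. Each vertex carries a spin $\sigma_v\in\{0,1\}$. The leaves are visible and the other vertices are hidden. The joint law is proportional to

$$\exp\Big\{\sum_v c_v\sigma_v+\sum_{uv}J_{uv}\sigma_u\sigma_v\Big\},$$

and $p_\theta$ denotes the law of the leaves at $\theta=(c,J)$. A root marginal and one positive transition matrix per edge give equivalent smooth coordinates, so this is the two-state general Markov model. Let $\Theta_T$ be the open set of *ferromagnetic* parameters, where every $J_{uv}>0$.

The objective is $\ell_q(\theta)=\mathbb E_q\log p_\theta$. When $q=p_{\theta^*}$, its *deficit* from the global maximum is $\mathrm{KL}(q\|p_\theta)$. A compact set $\Omega$ is a *well* of a continuous function $F$ if

$$\min_\Omega F<\min_{\partial\Omega}F.$$

The left side is its *floor*. A well of the deficit contains a local maximum of $\ell_q$, and every path from that maximum out of the well must lose a fixed amount of likelihood on the way.

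**Theorem 1.** *There are a trivalent tree $T_*$ and a constant $\Delta>0$ with the following property. Let a trivalent tree $T$ contain $k\ge1$ vertex-disjoint copies of $T_*$ as subgraphs. Then there are a nonempty open set $O\subset\Theta_T$ and pairwise disjoint compact sets $\Omega_S\subset\Theta_T$, indexed by $S\subseteq\{1,\dots,k\}$, such that:*

1. *For every $\theta^*\in O$, each $\Omega_S$ is a well of $\mathrm{KL}(p_{\theta^*}\|p_\theta)$, and its floor differs from $|S|\Delta$ by less than $\Delta/2$.*
2. *For almost every $\theta^*\in O$, the resulting local maxima are strict, both in the parameters and among represented laws in the simplex topology.*

Different wells give different visible laws, and the maxima with $S\ne\varnothing$ are nonglobal. The wells persist for all data laws near $p_{\theta^*}$. In particular, they are almost surely present for all sufficiently large samples.

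A large balanced tree with $n$ leaves contains linearly many disjoint copies of $T_*$. So does a uniformly random leaf-labelled trivalent tree, with probability tending to one, since each fixed fringe subtree has positive limiting frequency [1]. On these trees the theorem gives at least $2^{cn}$ local maxima, for a constant $c>0$.

```
U --- W1 ------ W2 ------ ... ------ W(L-1) ------ WL --- V
      |         |                    |             |
      G--R      G--R                 G--R          Y
      |         |                    |
      C         C                    C
     / \       / \                  / \
    X   Z     X   Z                X   Z
```

Figure 1: The basic tree $T_0$. The vertices $W_j,G,C$ are hidden.

We first find a trap in a two-parameter Poisson problem. The leaves $X$ and $Y$ reproduce that problem, while the leaves $Z$ hold the free branch parameters near the required curve. The remaining leaves confine every other parameter. Copies of $T_0$ are then joined through hidden vertices.

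## 2 Wells, tripods and monotone ratios

For positive vectors or scalars, put

$$D(u,u')=\sum_x\Big(u_x\log\frac{u_x}{u'_x}-u_x+u'_x\Big).$$

This divergence is nonnegative, vanishes only at $u=u'$, and is homogeneous of degree one. It equals $\mathrm{KL}$ on probability laws. If $|u|$ denotes total mass and $P,P'$ are probability laws, then

$$D(u,u')\le\sum_x\frac{(u_x-u'_x)^2}{u'_x},\qquad D(u\otimes P,u'\otimes P')=D(u,u')+|u|\,\mathrm{KL}(P\|P').\tag{1}$$

We use three elementary facts about continuous functions.

**(W1)** If $F_\varepsilon\to F$ uniformly on a well of $F$, then that set is eventually a well of $F_\varepsilon$, and the floors converge.

**(W2)** Suppose that $F_\varepsilon(x,y)=F(x)+\varepsilon F_1(x,y)+o(\varepsilon)$ uniformly on $\Omega\times\Omega'$. Let $\Omega$ be a well of $F$, and let $\Omega'$ be a well of $F_1(x,\cdot)$ for every $x\in\Omega$. Then $\Omega\times\Omega'$ is a well of $F_\varepsilon$ for small $\varepsilon>0$, with floor tending to that of $F$. Indeed, the leading term excludes minimizers on $\partial\Omega\times\Omega'$. On $\Omega\times\partial\Omega'$, moving $y$ lowers the value by at least $c\varepsilon-o(\varepsilon)$.

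**(W3)** Suppose that $F(x,y)=F_1(x)+F_2(y)$, where $F_1$ has a single local minimum $x_0$ and $F_1(x_0)=0$. Then the slice at $x_0$ of a well of $F$ is a well of $F_2$ with the same floor.

A *tripod* is one hidden spin with three neighbors. The following description is known [2]. We include a proof because we need the smooth inverse.

**Lemma 2.** *Ferromagnetic tripod parameters correspond diffeomorphically to positive $2\times2\times2$ probability tables whose six conditional odds ratios exceed one. Such a table has no other finite tripod parameter, apart from the one obtained by exchanging the hidden states.*

*Proof.* Conditional on one neighbor, the other two are joined by ferromagnetic edges, so their odds ratio exceeds one.

Conversely, let $A_0,A_1$ be the slices along the third variable. Both have positive determinant, and $r_{ab}=A_1(a,b)/A_0(a,b)$ is strictly increasing in each index. The quadratic $\det(A_1-\lambda A_0)$ is positive at $0$ and at infinity, and negative at $r_{00}$ and $r_{11}$. Its roots therefore satisfy $0<\lambda_-<r_{00}<r_{11}<\lambda_+$. The matrices

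$$M_0=\frac{\lambda_+A_0-A_1}{\lambda_+-\lambda_-},\qquad M_1=\frac{A_1-\lambda_-A_0}{\lambda_+-\lambda_-}$$

are positive and of rank one, with $A_0=M_0+M_1$ and $A_1=\lambda_-M_0+\lambda_+M_1$. The entrywise ratio $M_1/M_0$ increases strictly in each index. This is a ferromagnetic tripod depending smoothly on the table. In any representation, the two conditional odds of the third variable must be the two roots, which gives uniqueness. $\square$

Apply the lemma to three leaves separated by a given hidden vertex. It recovers the marginal of that vertex and its transition matrices to the leaves. Matrix division then recovers each edge. Thus, as in [3], $\theta\mapsto p_\theta$ is injective on $\Theta_T$. Moreover, any finite parameter whose law is near $p_\theta$, with $\theta\in\Theta_T$, is near $\theta$ after exchanges of hidden states.

Finally, fix an end vertex $W$ of a ferromagnetic tree. The likelihood ratio of $W=1$ to $W=0$ is strictly increasing in every other leaf, since it is built from products and increasing Möbius maps. The FKG inequality [4] says that increasing functions have nonnegative covariance under a ferromagnetic law with arbitrary biases. Subtracting a small multiple of one spin from each function shows that

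$$\operatorname{Cov}(f,g\mid W=0)>0\quad\text{if $f,g$ are strictly increasing in the other leaves.}\tag{2}$$

## 3 A trap in a sparse Poisson mixture

Under $\mathbb E$, let $n=(n_1,n_2)$ consist of independent Poisson variables of mean $M$. For $t>0$ put

$$w_t=\big(\log(1+t),\log(1+7t^2)\big),\qquad \kappa(x,y)=e^x+e^y-2,\qquad \Lambda_t=e^{w_t\cdot n-M\kappa(w_t)}.$$

Thus $\Lambda_t$ is the likelihood ratio for the means $M(1+t)$ and $M(1+7t^2)$. The identity

$$(1+t)^3-(1+7t^2)=t(t-1)(t-3)\tag{3}$$

shows that $w_t$ is parallel to $w_1$ exactly when $t=1$ or $t=3$. In fact $w_3=2w_1$. For a sufficiently rare mixture component, an error in the direction of $w_t$ costs much more than an error in its length. This produces the trap.

**Lemma 3.** *For suitable $M,b>0$, the function*

$$F(t,a)=\mathbb E\,D(1+b\Lambda_1,\,1+a\Lambda_t)$$

*has a rectangular well $\mathcal R\subset[2,4]\times(0,\infty)$ with positive floor.*

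*Proof.* With $\psi(y)=y-\log(1+y)$, we have $F=\text{constant}-g+h$, where

$$g(t,a)=\mathbb E\big[b\Lambda_1\log(1+a\Lambda_t)\big],\qquad h(t,a)=\mathbb E\,\psi(a\Lambda_t).$$

The function $v\cdot\nabla\kappa(v)-\kappa(v)$ increases strictly from $0$ to $\infty$ along each positive ray. Let $I$ be its value at $\frac54w_3$, and let $v_t=\gamma_tw_t$ be the positive multiple of $w_t$ at which it equals $I$. Then $\gamma_t$ is continuous and $\gamma_3=5/4$. Fix $\delta\in(0,1)$ with $\gamma_{3\pm\delta}<5/3$.

Define $H_t$ and the positive constants $a_t,b$ by

$$H_t=w_t\cdot\big(n-M\nabla\kappa(v_t)\big),\qquad a_t\Lambda_t=e^{H_t},\qquad b\Lambda_1=e^{H_3/2}.$$

Let $\widetilde{\mathbb E}_t$ refer to independent Poisson variables with mean vector $M\nabla\kappa(v_t)$. Since $\gamma_tH_t=v_t\cdot n-M\kappa(v_t)-MI$,

$$\mathbb Ef=e^{-MI}\,\widetilde{\mathbb E}_t\big[e^{-\gamma_tH_t}f\big].\tag{4}$$

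Under the tilted law, $H_t/\sqrt M$ tends to a nondegenerate centered normal law. Below, $M$ is large and $c$ denotes positive constants independent of $M$.

First take $t=3$ and $a=e^{-2\sqrt M}a_3$. Restricting (4) to $2\sqrt M\le H_3\le3\sqrt M$ gives $g\ge ce^{-MI-9\sqrt M/4}$. The inequality $\psi(y)\le y^{5/4}$ gives $h\le e^{-MI-5\sqrt M/2}$. Hence

$$\sup_a(g-h)(3,a)\ge ce^{-MI-9\sqrt M/4}.\tag{5}$$

Next take $t=3\pm\delta$ and $s=3\gamma_t/5<1$. From $\log(1+y)\le y^s/s$ we obtain

$$\begin{aligned}g(t,a_t)&\le s^{-1}\mathbb E\exp\big\{\tfrac25\gamma_3H_3+\tfrac35\gamma_tH_t\big\}\\&=s^{-1}e^{-MI}\exp\Big\{M\Big[\kappa\big(\tfrac25v_3+\tfrac35v_t\big)-\tfrac25\kappa(v_3)-\tfrac35\kappa(v_t)\Big]\Big\}.\end{aligned}$$

By (3), $v_t\ne v_3$. Strict convexity of $\kappa$ therefore gives $g(t,a_t)\le e^{-MI-cM}$. Restricting (4) to $0\le H_t\le\sqrt M$ gives

$$h(t,a_t)\ge ce^{-MI-2\sqrt M}>g(t,a_t).$$

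As functions of $a$, both $g$ and $h$ vanish at zero. The first is increasing and concave, and the second is nonnegative and convex. Thus $g-h\le0$ for $a\ge a_t$, and $g-h\le g(t,a_t)$ for $a\le a_t$. Consequently

$$\sup_a(g-h)(3\pm\delta,a)\le e^{-MI-cM}.\tag{6}$$

Fix $M$ so that the bound in (5) exceeds that in (6). Jensen's inequality gives

$$g\le b\log\big(1+a\,\mathbb E[\Lambda_1\Lambda_t]\big),\qquad h\ge a-\log(1+a).$$

So $g-h$ is below the bound in (5) for all sufficiently small or large $a$, uniformly for $|t-3|\le\delta$. This gives the rectangle. Its floor is positive because $F=0$ forces $w_t=w_1$, and hence $t=1$. $\square$

## 4 A trap with known background

A *branch* is a tree hanging from a spin $W$. Its *background* and *foreground* laws are the laws of its leaves given $W=0$ and $W=1$. For a list of branches, let $P^0$ and $P$ be the products of these respective laws. A star denotes a generating value.

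**Proposition 4.** *There is a list of ferromagnetic branches, shaped as in Figure 1, with the following properties. Their transition probabilities have smooth coordinates $(\beta,\varphi)$, where $\beta$ lists the background laws. For suitable $\beta^*,\varphi^*$ and $A^*>0$, the function*

$$\Phi(\varphi,A)=D\big(P^0+A^*P_{\varphi^*},\,P^0+AP_\varphi\big),\qquad \beta=\beta^*,\quad A>0,\tag{7}$$

*has a well with positive floor.*

### 4.1 Branches with two leaves

For now omit $G$ and $R$, and attach $C$ directly to $W$. Take $N_1=2N$ branches of type one and $N_2=N$ branches of type two. Write $j_i$ for the type of branch $i$, and put $\alpha_1=1$, $\alpha_2=7$. In a branch of type $j$, fix

$$\Pr(C=1\mid W=0)=\varepsilon^{3j},\qquad \Pr(X=1\mid C)=\frac M{N_j}(1+100\alpha_jC),$$

$$\Pr(Z=1\mid C=0)=\varepsilon^{4j},\qquad \Pr(Z=1\mid C=1)=\varepsilon^j.$$

The probabilities $r_i=\Pr(C_i=1\mid W=1)$ are free. Write them uniquely as

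$$r_i=\frac{t^{j_i}e^{\xi_i}}{100},\qquad \sum_i j_i\xi_i=0.$$

The *weight* of a set $B$ of branches is $\sum_{i\in B}j_i$. On sets of weight $2N$ define the probability law $\nu(B)=100^{-|B|}/\omega$, where $\omega$ is the normalizing constant.

Add the one-leaf branch $Y$. Its background probability of being one is $m\omega\varepsilon^{8N-1}$, with $m$ chosen below. Its foreground probability $y$ is free. Replace $(A,y)$ by $(\sigma,a)$ through

$$A=t^{-2N}e^\sigma\varepsilon^{6N-1},\qquad Ay=a\,m\omega\varepsilon^{8N-1}.$$

The generating point is $(t,a,\xi,\sigma)=(1,b,0,0)$. Our candidate well is

$$\Omega_1=\mathcal R\times\{\|\xi\|_2\le1\}\times\{|\sigma|\le\sqrt{3N}+1\}.$$

Here $r_i<1/2$. For large $N$ and then small $\varepsilon$, all edges are ferromagnetic, both on $\Omega_1$ and at the generating point.

Let $\Pi^i_{t,\xi}$ be the Bernoulli law of mean $(M/N_{j_i})(1+\alpha_{j_i}t^{j_i}e^{\xi_i})$, and let $\Pi_{t,\xi}$ be the product of these laws. Let $\Pi^0$ be the product with means $M/N_{j_i}$. We claim that, for fixed $m,N$ and uniformly on $\Omega_1$,

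$$\frac{\Phi}{\omega\varepsilon^{8N-1}}\longrightarrow\Gamma=m\Gamma_1+\Gamma_2+\Gamma_3\qquad(\varepsilon\to0),\tag{8}$$

where, with $\xi(B)=\sum_{i\in B}\xi_i$,

$$\begin{aligned}\Gamma_1&=D(\Pi^0+b\Pi_{1,0},\,\Pi^0+a\Pi_{t,\xi}),\\ \Gamma_2&=\mathbb E_\nu D\big(1,e^{\sigma+\xi(B)}\big),\\ \Gamma_3&=\sum_i\nu(i\notin B)\,\mathrm{KL}\big(\Pi^i_{1,0}\|\Pi^i_{t,\xi}\big).\end{aligned}$$

Group the visible states by $Y$ and $B=\{i:Z_i=1\}$. States with $Y=1$ and $B=\varnothing$ give $m\Gamma_1$. The other states with $Y=1$ contribute $O(\varepsilon^{8N})$ to $\Phi$.

Suppose that $Y=0$ and $B$ has weight $w$. The background mass has order $\varepsilon^{4w}$. The masses under $AP_\varphi$ and $A^*P_{\varphi^*}$ both have order $\varepsilon^{6N-1+w}$. By (1), the contribution is

$$O\big(\min\{\varepsilon^{6N-1+w},\varepsilon^{12N-2-2w}\}\big),$$

which is $O(\varepsilon^{8N})$ unless $w=2N$.

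If $w=2N$, the background is negligible and the mass of $B$ is asymptotic to $\omega\varepsilon^{8N-1}\nu(B)e^{\sigma+\xi(B)}$. Given $B$, the $X_i$ are independent in the foreground. Their limiting law is parameter-free for $i\in B$ and is $\Pi^i_{t,\xi}$ otherwise. The identity in (1) now gives $\Gamma_2+\Gamma_3$, proving (8).

### 4.2 Why the free parameters stay near the curve

Constants in this subsection do not depend on $m$ or $N$. All Bernoulli means involved have order $1/N$. Each summand of $\Gamma_3$, and its derivative in $\xi_i$, is therefore $O(1/N)$. The total masses in $\Gamma_1$ do not depend on $\xi$, so

$$\big|\Gamma_1-\Gamma_1|_{\xi=0}\big|\le\sum_x(\Pi^0+b\Pi_{1,0})(x)\left|\log\frac{\Pi_{t,\xi}(x)}{\Pi_{t,0}(x)}\right|=O(\|\xi\|_1/N).$$

On $\Omega_1$ we obtain

$$0\le\Gamma_3\le C_0,\qquad \big|\Gamma_1-\Gamma_1|_{\xi=0}\big|+\big|\Gamma_3-\Gamma_3|_{\xi=0}\big|=O(N^{-1/2}).\tag{9}$$

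At $\xi=0$, the ratio $\Pi_{t,0}/\Pi^0$ depends only on the counts $n_1,n_2$ of ones in the two types. It tends to $\Lambda_t(n)$, and its logarithm is $O(1+n_1+n_2)$. The count probabilities are at most $C^{n_1+n_2}/(n_1!\,n_2!)$. Dominated convergence gives

$$\Gamma_1|_{\xi=0}\longrightarrow F\quad\text{uniformly on }\mathcal R\qquad(N\to\infty).\tag{10}$$

We next prove that, for large $N$,

$$\Gamma_2\ge c\|\xi\|_2^2.\tag{11}$$

For a bounded random variable $\chi$,

$$\min_\sigma\mathbb E\,D(1,e^{\sigma+\chi})=\log\mathbb Ee^{\chi-\mathbb E\chi}.$$

The right side is nonnegative and additive over independent summands.

Partition the branches into $N$ triples $(i,i',l)$ of types $(1,1,2)$. Condition on the weight of $B$ in every triple. The intersections of $B$ with the triples are then independent. An intersection of weight two is $\{i,i'\}$ or $\{l\}$, with probabilities $1/101$ and $100/101$. Since $|\xi_i+\xi_{i'}-\xi_l|\le3$, that triple contributes at least $c(\xi_i+\xi_{i'}-\xi_l)^2$.

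If $B$ contains a fraction $p$ of type one, it contains a fraction $1-p$ of type two. Given $p$, it is uniform within the types. A fixed triple thus has weight two with probability

$$p^3+(1-p)^3+O(1/N)\ge1/5.$$

Now average over partitions. The means of $\xi$ on the two types are $\mu$ and $-\mu$. Call the variances $s_1^2$ and $s_2^2$. The average of $\sum(\xi_i+\xi_{i'}-\xi_l)^2$ is

$$N\Big[9\mu^2+2\Big(1-\frac1{2N-1}\Big)s_1^2+s_2^2\Big]\ge\frac23N(3\mu^2+2s_1^2+s_2^2)=\frac23\|\xi\|_2^2.$$

This proves (11). Also, $|\xi(B)|\le\sqrt{3N}$, so $\Gamma_2\ge1/e$ when $|\sigma|=\sqrt{3N}+1$.

Choose $m$ with $m(\min_{\partial\mathcal R}F-\min_{\mathcal R}F)>C_0$, and then take $N$ large. By (9) and (10), no minimizer of $\Gamma$ on $\Omega_1$ has $(t,a)\in\partial\mathcal R$. On the rest of the boundary, replacing $(\xi,\sigma)$ by $(0,0)$ lowers $\Gamma$ by at least $c-O((m+1)N^{-1/2})>0$.

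Thus $\Omega_1$ is a well of $\Gamma$. Its floor is positive by (9), (10) and Lemma 3. By (W1), we can fix $\varepsilon$ so that it is also a well of $\Phi$ with positive floor.

### 4.3 Adding the third leaf

Now insert $G_i$ and $R_i$. Specify the laws of $(C_i,R_i)$ by the following unnormalized tables, where each pair lists $C_i=0,1$.

| | $R_i=0$ | $R_i=1$ |
|---|---|---|
| $W=0$ | $(1-\varepsilon^{3j_i},\ \varepsilon^{3j_i})$ | $\eta^2(1,1)$ |
| $W=1$ | $(1-r_i,\ r_i)$ | $(\eta/A)(e_{i0},e_{i1})$ |

The new free pair $e_i$ has generating value $(1,2)$ and ranges over the closed disk of radius $1/4$ about it.

We have $\varepsilon^{3j_i}<r_i<1/2$ and $e_{i0}<e_{i1}$. Hence, for small $\eta$, all six conditional odds ratios of $(W,C_i,R_i)$ exceed one. By Lemma 2, the two normalized tables are coordinates for three ferromagnetic edges at $G_i$.

A second application of Lemma 2, at $C_i$, replaces the background table and the edges to $X_i,Z_i$ by the background law of $(X_i,Z_i,R_i)$. These laws and the background law of $Y$ form $\beta$. The normalized foreground tables and $y$ form $\varphi$. The coefficient in (7) is the old $A$ multiplied by the foreground normalizing constants. This is a smooth change of coordinates.

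Let $Q_{ic}$ be the fixed law of $(X_i,Z_i)$ given $C_i=c$. Let $P_{-i}$ be the old foreground product with branch $i$ omitted. Separate the states with zero, one, or several $R_i$ equal to one. The background normalizing constants are $1+O(\eta^2)$, so (1) gives

$$\Phi_{\rm new}=\Phi_{\rm old}+\eta\sum_i\Big[D\big(Q_{i0}+2Q_{i1},\,e_{i0}Q_{i0}+e_{i1}Q_{i1}\big)+3\,\mathrm{KL}(P^*_{-i}\|P_{-i})\Big]+O(\eta^2).$$

The laws $Q_{i0},Q_{i1}$ are linearly independent. Each bracket is therefore uniquely minimized in $e_i$ at $(1,2)$. Applying (W2) and fixing a small $\eta$ proves Proposition 4. $\square$

## 5 Releasing the background along a hidden path

**Proposition 5.** *There is a ferromagnetic generating parameter on $T_0$ whose deficit has a well in $\Theta_{T_0}$ with positive floor.*

*Proof.* Attach the $L=3N+1$ branches of Proposition 4 to the path $U,W_1,\dots,W_L,V$. Let $\tau>0$ be small. Use $2L+3$ coordinates $(A,u,v,f,f')$ for the path, defined by

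$$\Pr(U=W_1=\dots=W_j=1)=\tau^5u_j,\qquad \Pr(W_j=\dots=W_L=V=1)=\tau^5v_j,$$

$$\Pr(\text{all path spins are }1)=\tau^6A,\qquad \Pr(U=1)=\tau^3+\tau^5f,\qquad \Pr(V=1)=\tau^3+\tau^5f'.$$

The Markov property supplies the inverse:

$$\Pr(W_j=1)=\tau^4\frac{u_jv_j}A,\qquad \Pr(W_j=W_{j+1}=1)=\tau^4\frac{u_{j+1}v_j}A,$$

$$\Pr(U=1\mid W_1=1)=\tau\frac A{v_1},\qquad \Pr(V=1\mid W_L=1)=\tau\frac A{u_L}.$$

For small $\tau$, these formulas give a ferromagnetic path throughout any compact set on which

$$A>0,\qquad u_1>\dots>u_L>0,\qquad 0<v_1<\dots<v_L.\tag{12}$$

Write $\beta=\beta^*+\tau^{7/2}z$. Then $(\varphi,A,z,f,f',u,v)$ are coordinates for all the parameters of $T_0$. The generating point is $(\varphi^*,A^*,0,0,0,u^*,v^*)$, with $u^*,v^*$ chosen below.

At $\beta^*$, let $\lambda_j$ be the ratio of foreground to background in branch $j$. Put

$$\Xi_j=(\lambda_j-1)\prod_{i<j}\lambda_i,\qquad \Xi'_j=(\lambda_j-1)\prod_{i>j}\lambda_i.$$

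Write $p_{UV}$ for the mass function of the branch leaves jointly with the indicated values of $U,V$. Uniformly on compact sets satisfying (12),

$$\begin{aligned}p_{00}&=(1-2\tau^3)P^0_\beta+O(\tau^4),\\ p_{10}&=P^0\Big[\tau^3+\tau^5\Big(f+\sum_ju_j\Xi_j\Big)\Big]+O(\tau^6),\\ p_{01}&=P^0\Big[\tau^3+\tau^5\Big(f'+\sum_jv_j\Xi'_j\Big)\Big]+O(\tau^6),\\ p_{11}&=\tau^6(P^0+AP_\varphi)+O(\tau^8).\end{aligned}\tag{13}$$

The last three lines are evaluated at $\beta^*$.

The first line holds because some $W_j$ equals one with probability $O(\tau^4)$. Given $U=1$, the indices with $W_j=1$ form a possibly empty initial segment, except with probability $O(\tau^4)$. Summation by parts over its length gives the second line, since $\Pr(U=V=1)=O(\tau^6)$. The third is symmetric. In the fourth, the main terms come from the all-zero and all-one hidden paths. Every other path contributes $O(\tau^8)$.

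Let $\dot P^0[z]$ be the derivative of $P^0_\beta$ in direction $z$, and take norms in $L^2(P^0)$. Expanding $D$ in (13) gives

$$\tau^{-6}\,\mathrm{KL}(p_{\theta^*}\|p_\theta)=\Phi(\varphi,A)+\frac\tau2F_1+o(\tau),\tag{14}$$

where

$$F_1=\Big\|\frac{\dot P^0[z]}{P^0}\Big\|^2+f^2+f'^2+\sum_j\|u_j\Xi_j-u_j^*\Xi_j^*\|^2+\sum_j\|v_j\Xi'_j-v_j^*\Xi_j'^*\|^2.$$

There are no cross terms because $\Xi_j$ and $\Xi_j^*$ are martingale differences for the same filtration by branches. The primed terms use the reverse order.

The first term is positive definite in $z$, since the marginals of $P^0_\beta$ are $\beta$. The optimal value of $u_j$ is $u_j^*\langle\Xi_j,\Xi_j^*\rangle/\|\Xi_j\|^2$. By (2),

$$\langle\Xi_j,\Xi_j^*\rangle=\operatorname{Cov}_{P^0}(\lambda_j,\lambda_j^*)\prod_{i<j}\mathbb E_{P^0}[\lambda_i\lambda_i^*]>0.$$

Thus, on the compact well of $\Phi$, all optimal ratios $u_j/u_j^*$ and $v_j/v_j^*$ lie in an interval $[1/K,K]$. The constant $K\ge1$ does not depend on $u^*,v^*$.

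Choose $u_j^*=(5K^2)^{-j}$ and $v_j^*=(5K^2)^j$. Let each ratio range over $[1/(2K),2K]$, and let $\|z\|,|f|,|f'|\le1$. This set satisfies (12), and it is a well of $F_1$ for every $\varphi$ under consideration. Now (W2) and (14) finish the proof. $\square$

Let $\Delta$ be the floor just obtained. By identifiability, a small ball around the generating parameter is a second, disjoint well, with floor zero.

## 6 Joining the traps through hidden vertices

The *join* of two trivalent trees at chosen leaves merges those leaves into one hidden vertex and attaches a new leaf $X_0$ to it. Either tree may be a single edge.

**Lemma 6.** *Suppose that two trivalent trees have ferromagnetic generating parameters with equal marginals at the chosen leaves. On each tree, take finitely many disjoint ferromagnetic wells of the deficit. Then the join has a ferromagnetic generating parameter with disjoint ferromagnetic wells indexed by pairs of the given wells. Their floors can be made arbitrarily close to the sums of the old floors. All other leaves keep their marginals.*

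*Proof.* Root each tree at its chosen leaf. The root marginal contributes a separate term to the deficit. By (W3), we may work with conditional deficits $F',F''$ in the transition parameters $\theta',\theta''$. Fix wells $\Omega',\Omega''$ for them.

Let $L'_s,L''_s$ be the laws of the other leaves given root state $s$. For $\zeta\in\mathbb R^2$ near zero, consider the conditional law

$$L'_s\otimes L''_s+\zeta_s(L'_1-L'_0)\otimes(L''_1-L''_0)\qquad\text{given }X_0=s.\tag{15}$$

It arises from the same formula for the two neighbors of the old roots. When $\zeta_0,\zeta_1$ are small and positive, these neighbors and $X_0$ have all six conditional odds ratios above one. By Lemma 2, $(\theta',\theta'',\zeta)$ and the marginal of $X_0$ then form a full ferromagnetic chart on the join.

Generate the data from the two old generating parameters and $\zeta=(\rho,\rho)$, with $\rho>0$ small. The added term in (15) has zero marginals, as required. Let $\Psi_\rho$ be the conditional deficit. It is smooth for small $\rho,\zeta$ of either sign. We first find a well, and then show that its minimizers have positive $\zeta$.

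Put $l'_s=(L'_1-L'_0)/L'_s$ and $g'_s=\mathbb E_{L_s'^*}l'_s$, and define $l''_s,g''_s$ likewise. Up to a bounded factor, $g'_s$ is the derivative of $F'$ in the first transition probability from state $s$.

Let $e',e''$ be the excesses of $F',F''$ over their floors. We have $\|\nabla F'\|^2\le Ce'$ on $\Omega'$. Near the minimizers this follows by taking a short gradient step, and elsewhere it follows from compactness. The same holds for $F''$, so $|g'_sg''_s|\le C(e'+e'')$. The inequality $-\log(1+y)\ge-y+y^2/4$ for $|y|\le1/2$ now gives

$$\Psi_0\ge F'+F''-C\|\zeta\|(e'+e'')+c\|\zeta\|^2,$$

with equality at $\zeta=0$. For small fixed $r$, the set $\Omega'\times\Omega''\times\{\|\zeta\|\le r\}$ is therefore a well of $\Psi_0$. Its floor is the sum of the old floors, and all its minimizers have $\zeta=0$.

By (W1), this set is a well of $\Psi_\rho$ for small $\rho$. Its minimizers are critical points, with $\zeta\to0$ as $\rho\to0$. Criticality in $\theta',\theta''$ gives $g'_s,g''_s=O(\|\zeta\|+\rho)$. Criticality in $\zeta_s$ gives

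$$\zeta_s\,\mathbb E_{L_s'^*}[l_s'^2]\,\mathbb E_{L_s''^*}[l_s''^2]=g'_sg''_s+\rho\,\chi'_s\chi''_s+O(\|\zeta\|^2+\rho^2),\tag{16}$$

where

$$\chi'_s=\mathbb E_{L_1'^*}l'_s-\mathbb E_{L_0'^*}l'_s=\operatorname{Cov}_{L_0'^*}\big(L_1'^*/L_0'^*,\,l'_s\big),$$

and similarly for $\chi''_s$. Both functions in this covariance are strictly increasing. By (2) and compactness, $\chi'_s,\chi''_s\ge c>0$.

Equation (16) first gives $\|\zeta\|=O(\rho)$, and then $\zeta_s\ge c\rho>0$. All minimizers thus lie in the ferromagnetic chart. A small compact neighborhood of them, times an interval around the true marginal of $X_0$, is the required well. One $\rho$ serves for all the finitely many pairs. $\square$

### 6.1 Assembling the tree

We prove the first assertion of Theorem 1. Joining with a single edge *splits* a leaf into two leaves. We may choose the marginal of one of them freely, by choosing the transition matrix of that edge. The single edge has a well of floor zero, so splitting preserves wells with an arbitrarily small change in their floors. Every trivalent tree is obtained from any trivalent subtree by repeated splitting.

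Form $T_*$ by splitting every leaf of $T_0$, and then splitting every leaf again. We construct disjoint wells with floors arbitrarily close to $|S|\Delta$ by induction on $k$. For $k=1$, start from the two wells on $T_0$ and split.

For $k\ge2$, choose a copy of $T_*$ farthest from one fixed copy. All other copies lie beyond a single leaf $x$ of the chosen copy. Let $x'$ be its neighbor in that copy, and let $x''$ be the leaf of the underlying $T_0$ adjacent to $x'$.

Let $T'$ consist of the edge $xx'$ and everything beyond $x$. It contains $k-1$ copies, so the induction applies. Let $T''$ be $T_0$ split at $x''$, with the marginal of $x'$ chosen to agree with that in $T'$. The join at $x'$ is a subtree of $T$. Lemma 6, followed by further splitting, gives the $2^k$ wells. By (W1), they persist on an open set $O$ of generating parameters.

### 6.2 The maxima are generically strict

In transition coordinates, the polynomials $p_\theta(x)$ are linearly independent, because every point mass is a limit of model laws. For almost every $\theta^*$, the numbers $q(x)=p_{\theta^*}(x)$ are therefore linearly independent over $\mathbb Q$. A standard residue argument shows that $\ell_q$ then has finitely many critical points in $\Theta_T$.

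The critical set is semialgebraic. If infinite, it would contain an arc of an irreducible complex algebraic curve. The meromorphic form

$$\sum_xq(x)\frac{dp_\theta(x)}{p_\theta(x)}$$

would vanish on the arc, and hence on the smooth projective model of that curve. By identifiability, some $p_\theta(x)$ is nonconstant there, so it has a zero. The residue at that zero is a nontrivial integer combination of the $q(x)$, and it must vanish. This is a contradiction.

A local maximum that is an isolated critical point is strict. The inverse described after Lemma 2 transfers this conclusion to the set of represented laws. Theorem 1 is proved. $\square$

## 7 Random starts and larger alphabets

Population EM replaces the root marginal and transition matrices by those of $q(x)p_\theta(h\mid x)$, where $h$ denotes the hidden spins. This map is continuous, never lowers the likelihood, and fixes critical points.

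**Corollary 7.** *Let $k$ copies of $T_0$ share the visible vertex $U$, each with the generating parameter of Proposition 5. Root the tree at $U$. Initialize the transition parameters of the copies independently from one density that is positive on the ferromagnetic region. For some $c>0$ independent of $k$, with probability at least $1-e^{-ck}$, every population EM iterate has deficit at least $ck$.*

*Proof.* Conditional on $U$, both the deficit and the EM update separate over the copies. In one copy, consider the points of the bad well whose conditional deficit is below $\Delta+\epsilon$. For small $\epsilon$, they form a nonempty open set close to the minimizers, which EM fixes. By continuity their images lie in the well, and by monotonicity they remain in the same set.

Each copy starts in this invariant set independently, with a fixed positive probability. It then contributes at least $\Delta$ at every step. A Chernoff bound gives the assertion. $\square$

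**Corollary 8.** *Let $d\ge2$ and let a trivalent tree $T$ contain $T_*$. For some generating parameter, the deficit of the $d$-state general Markov model on $T$ has a well with positive floor. All transition matrices, at that parameter and throughout the well, are positive and invertible.*

*Proof.* Assume $d\ge3$. Take $\theta^*$ and a strict nonglobal binary maximum $\hat\theta$ from Theorem 1. For a directed edge $(u,v)$, let $L_i$ be the law of the leaves on the $u$ side given $\sigma_u=i$. We claim that, at $\hat\theta$, some positive vector $x^*$ makes

$$x\longmapsto D(x_0^*L_0^*+x_1^*L_1^*,\,x_0L_0+x_1L_1)\tag{17}$$

attain its unique minimum at a positive vector.

This is immediate if $u$ is a leaf. Otherwise, let $g(b,a)$ be the derivative of (17) in $a$ when $x^*=(1-b,b)$ and $x=(1-a,a)$. Let $b(y),a(y)\in(0,1)$ be the true and fitted probabilities of $\sigma_u=1$ given the leaves $y$ on the $v$ side. Root the tree at $v$ and increase both probabilities $\Pr(\sigma_u=1\mid\sigma_v)$ equally. Criticality gives $\mathbb E_q\,g(b(y),a(y))=0$. So $g$ has a zero in $(0,1)^2$. Total mass one is optimal by (1), and strict convexity proves the claim.

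Partition the states into blocks $\{0,1\},\{2\},\dots,\{d-1\}$. Choose edge potentials within the blocks so that binary configurations have the joint law at $\theta$ with total mass $\omega_0$, and the constant configuration $s\ge2$ has mass $\omega_s$. Make every potential entry between blocks of order $\eta$. Parametrize that entry by the total mass $\eta x$ of configurations in which it is the only change of block.

The variables $(\theta,\omega,x)$ can be read smoothly from the resulting measure. There are $d+d(d-1)|E(T)|$ of them, so they form a chart of the unnormalized $d$-state model.

Use generating values $\omega_s^*=1$. Choose $x^*$ from the claim for changes involving the binary block, and take $x^*=1$ for the others. Distinct edges split the leaves differently, so the divergence between the unnormalized visible measures is

$$\mathrm{KL}(p_{\theta^*}\|p_\theta)+\sum_sD(1,\omega_s)+\eta F_1(\theta,x)+O(\eta^2).$$

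Here $F_1$ is a sum of terms (17) and terms $D(1,x)$, in disjoint variables. Apply (W2) on small balls around $(\hat\theta,\omega^*)$ and the minimizer of $F_1(\hat\theta,\cdot)$. Then (1) and (W3) remove the total mass. As $\eta\to0$, the transition matrices tend to invertible block diagonal matrices. $\square$

## 8 Scope and earlier work

The starting point is Ferudun's construction [5], which was motivated by the AIM question on training sparse Boltzmann machines [6]. It gives $2^k$ local maxima on trees with realizable data. Those maxima are nonstrict and have zero edge weights, and the basic example can be left without any loss of likelihood. The joining at a visible vertex in Corollary 7 is taken from that paper. Lemma 6 is its counterpart for hidden vertices. Zhang, Poupart and Trimponias [7] found bad optima for correctly specified Bernoulli mixtures on the boundary where one mixing weight is zero.

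The closest positive theorem is due to Dagan, Daskalakis and Kandiros [8]. For ferromagnetic Gaussian latent trees, the truth is the only stationary point of the population likelihood with all edge correlations in $(0,1)$. Theorem 1 refutes the corresponding statement for binary variables with free biases, and Corollary 8 covers every larger alphabet.

Two other positive results are relevant. Clancy, Lyu and Roch [9] prove strong concavity near the truth for zero-bias binary trees with small mutation probabilities. Furman, Wäldchen, Bei and Hodgkinson [10] show that, under squared loss with a realizable target, nonoptimal critical points of tree tensor networks are rank deficient. Our traps have full rank across every edge, so that conclusion does not carry over to likelihood.

Multiple phylogenetic optima for specially chosen data go back to Steel [11] and to Chor, Hendy, Holland and Penny [12]. Here the data law is itself an identifiable member of the fitted model. Jin et al. [13] established bad population maxima and failure of random starts for Gaussian mixtures. Wang and Zhang [14] found local maxima to be a mild problem in experiments on strongly coupled latent trees, though a worse one with extreme probabilities. The rare-component regime of Section 3 is familiar from sparse mixture detection [15].

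The constants $M,m,N,\varepsilon,\eta,\tau$ were chosen in that order, and their sizes have not been computed. The construction uses a large tree and very small probabilities, so it does not say how often traps occur in applications. It is not a hardness theorem, since Lemma 2 recovers the generating parameter from three-leaf marginals. It also uses nonzero biases, adjacent hidden vertices and branches with three leaves. It therefore does not decide the zero-bias model, a single hidden unit with many leaves, or caterpillar trees. All proofs are analytic and use no computer calculation.
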